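# Convex Hamilton-Jacobi equations with fast gradient-dependence: the growth allowed by smoothness in the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cauchy problem for $u_t+H(t,x,u_x)=0$ when $H$ is finite and convex in the adjoint variable $p$, but neither coercive nor of linear growth. We assume that $H_x$ is Hölder continuous in $x$ with exponent $s-1\in\,]0,1]$ and with local constant $(1+|p|)^s m(|p|)$, where $m\ge1$ is continuous and nondecreasing. Under two conditions at spatial infinity, the problem is well posed among continuous functions bounded below, for all such Hamiltonians, if and only if $\int^\infty r^{-1}(m(r)\log r)^{-1/s}\,dr=\infty$. Thus $H_{xx}$ may grow like $|p|^2\log|p|$, but not like $|p|^2(\log|p|)^{1+\varepsilon}$. When the integral converges, we construct a $C^\infty$ Hamiltonian of the class, globally Lipschitz in $p$, with two bounded, uniformly continuous viscosity solutions for the same smooth datum. The positive results also hold when $H$ is only semiconcave in $x$, with a constant quadratic in $p$.

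## 1. Introduction and preliminaries

The classical uniqueness theory for the Cauchy problem

$$
u_t+H(t,x,u_x)=0\ \text{ in } ]0,T[\times\mathbb R^n,\qquad u(0,x)=g(x), \tag{1.1}
$$

requires either coercivity in $p$ or a condition whose differential form is

$$
|H_x(t,x,p)|\le C_R(1+|p|)\qquad\text{for } |x|\le R . \tag{1.2}
$$

(The terminal value problems of optimal control take the form (1.1) after time reversal.) Rampazzo and Sartori [17] pointed to

$$
\mathcal H_2(x,p)=x^2p^2-x^2,
$$

which has neither property, and proved well-posedness for a class containing it. Their hypotheses concern a control representation of $H$: the dynamics is Lipschitz in $x$, with a constant that grows in the control no faster than the coercive running cost. This leaves open which property of the *function* $\mathcal H_2$ is responsible. Smoothness and convexity do not suffice, since comparison fails for $x^2|p|^q$ as soon as $q>2$ (Remark 2.1).

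Now $\mathcal H_2$ satisfies the analogue of (1.2) with one more derivative and one more power, namely $|H_{xx}|\le C(1+|p|)^2$. We ask whether this alone makes (1.1) well posed for an arbitrary convex Hamiltonian, and how far the right-hand side can be enlarged.

Fix $s\in\,]1,2]$ and a continuous nondecreasing function $m:[0,\infty[\to[1,\infty[$. We write $B_R$ for the closed ball of radius $R$ about the origin and consider the following hypotheses.

**(H₁)** $H:[0,T]\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuous, and convex in $p$.

**(H₂)** $H$ is differentiable in $x$, and for every $R$ there is $C_R$ such that
$$
|H_x(t,x,p)-H_x(t,y,p)|\le C_R(1+|p|)^s\,m(|p|)\,|x-y|^{s-1}\qquad (x,y\in B_R).
$$

**(H₃)** There are $\delta_0,C_0>0$ such that $H(t,x,p)\le C_0$ whenever $(1+|x|)|p|\le\delta_0$.

**(H₄)** There are $C_1>0$ and a nondecreasing function $G_0$ such that
$$
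H(t,x,p)\ge -C_1(1+|x|)|p|-G_0(|x|).
$$

The last two only restrict the behavior at spatial infinity, and they follow from the hypotheses of [17]. We also consider a one-sided alternative to (H₂).

**(H₂′)** For every $R$ there is $C_R$ such that $x\mapsto H(t,x,p)-C_R(1+|p|^2)|x|^2$ is concave on $B_R$.

We prove that (1.1) is well posed for all Hamiltonians satisfying (H₁)-(H₄) if and only if

$$
\int_2^\infty\frac{dr}{r\,\big(m(r)\log r\big)^{1/s}}=\infty. \tag{G}
$$

For $m(r)=\log^a(3+r)$, $a\ge0$, this means $a\le s-1$. The factor $\log r$ in (G) is not visible on simple examples. Along the characteristics of $x^2K(p)$ one has $|\dot p|=\mathrm{const}\cdot\sqrt{K(p)}$, which would suggest the threshold $|p|^2\log^2|p|$ for $H_{xx}$. The true threshold is $|p|^2\log|p|$, and the extremal Hamiltonians oscillate on many scales at once.

Our estimates involve the quantity

$$
\mathcal L(t,x,p)=\min_{\xi\in\partial_pH(t,x,p)}\{H(t,x,0)+\xi\cdot p-H(t,x,p)\}\ \ge 0,
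$$

which is the excess of the Lagrangian at an optimal velocity over its minimum. Omitting $(t,x)$, the subgradient inequality at $p$ gives

$$
H(p)-\mu H(p/\mu)\le(1-\mu)\big(H(0)-\mathcal L(p)\big)\qquad(0<\mu\le1), \tag{1.3}
$$

$$
H(p)-2H(p/2)+H(0)\le\mathcal L(p). \tag{1.4}
$$

Several of the ideas below are known. Absorbing $H_x$ by $H_p\cdot p-H$ through a change of unknown goes back to Barles [2], [3], and the scaling in (1.3) is a standard use of convexity; see [1], [8], [13]. Galbraith [10] characterizes value functions under a Loewen-Rockafellar condition which, for smooth $H$, reads roughly

$$
|H_x|\le C(1+|p|)(1+|H_p|+\mathcal L). \tag{1.5}
$$

Control representations of a given convex $H$ are constructed in [16] and [14], again from first order conditions in $x$. For $H=\langle A(x)p,p\rangle$ with $A\ge0$ of class $C^2$, one can use the Lipschitz square root of $A$ [9], [15]. No such factorization is available in general: (H₂) with $s=2$ and $m=1$ implies neither (1.5) nor the hypotheses of [17] (Remark 2.2).

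On the negative side, Crandall and Lions [7] obtained non-uniqueness for a linear equation with a merely continuous coefficient, using Beck's fields with several flows [4]. Colombo and Kumar [5] prove that Osgood's condition is sharp for the continuity equation. Pathologies for smooth Hamiltonians or fluxes that are not convex appear in [18] and [11]. We know of no earlier example of non-uniqueness with $H$ smooth, convex, and globally Lipschitz in $p$.

Section 2 states the main results and reduces well-posedness to a structure condition. Section 3 derives that condition by applying Glaeser's inequality [12] to the dyadic convexity defects of $H$. Section 4 contains the counterexamples, and the Appendix supplies a lemma on homeomorphisms and an autonomous example.

## 2. Existence, uniqueness and regularity of solutions

Sub- and supersolutions are meant in the viscosity sense [6]. They are real valued, defined on $[0,T]\times\mathbb R^n$, and tested in $]0,T[\times\mathbb R^n$.

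**Theorem 2.1 (Well-posedness).** *Assume (H₁) and (H₃), and assume either (H₂) together with (G), or (H₂′).*

(i) *Let $u$ be an upper semicontinuous subsolution, and let $v$ be a lower semicontinuous supersolution bounded below. If $u(0,\cdot)\le v(0,\cdot)$, then $u\le v$ in $[0,T[\times\mathbb R^n$.*

(ii) *If (H₄) holds as well, then for every continuous $g$ bounded below, (1.1) has exactly one continuous solution bounded below.*

(iii) *If, in (ii), $g$ is locally Lipschitz, so is the solution.*

**Theorem 2.2 (Sharpness).** *Suppose that (G) fails, and let $n\ge1$. Each of the following occurs for some $C^\infty$ Hamiltonian satisfying (H₁)-(H₄), with $H_p$ bounded, and some smooth, bounded, Lipschitz datum $g$.*

(i) *Problem (1.1) has two distinct bounded, uniformly continuous solutions.*

(ii) *Problem (1.1) has no continuous solution bounded below.*

*If $n\ge2$, the Hamiltonian in* (i) *can be taken independent of $t$.*

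**Corollary 2.1.** *Fix $n,T,s,m$. Each of the following properties holds for all $H$ satisfying (H₁)-(H₄) if and only if (G) holds: the comparison principle of Theorem 2.1*(i)*; uniqueness of continuous solutions bounded below; existence of such a solution for every continuous datum bounded below.*

**Remark 2.1.** Bounds on third derivatives cannot replace (H₂), and semiconvexity cannot replace (H₂′). Take $n=1$ and $H=x^2|p|^q$ with $q>2$. Then (H₁), (H₃), (H₄) hold, $H$ is convex in $x$, and $H_{xxx}=0$.

The map $z(x)=\int_0^x|y|^{-2/q}dy$ has a $C^1$ inverse, with $dx/dz=|x|^{2/q}$. Let $V$ be the Hopf-Lax solution of $V_t+|V_z|^q=0$ with $V(0,z)=\min\{1,(1+z)_+\}$. Pulling back test functions shows that $v(t,x)=V(t,z(x))$ solves our equation. The characteristic function $u$ of $\{x\ge0\}$ is a subsolution, and $u\le v$ at $t=0$. However, $v(t,0)<1=u(t,0)$ for $t>0$.

**Remark 2.2.** For $n=1$, consider

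$$
H(x,p)=\sum_{j\ge1}j^{-2}2^{-j}\big(1+\sin(j2^jx)\big)\,(|p|-2^j)_+ .
$$

It satisfies $|H_{xx}|\le2p^2$, $|H_p|\le2$ and $\mathcal L\le4$, and Theorem 2.1 applies. Since $H_x(0,p)\sim|p|\log\log|p|$, condition (1.5) fails.

Nor is $H$ of the form $\sup_c\{pf(x,c)-\ell(x,c)\}$ with $f,\ell$ as in [17]. Let $S(x)=\lim_{p\to+\infty}H(x,p)/p$, so that $Sp-4\le H\le Sp$ for $p\ge0$. In such a representation $f\le S$, so a control within $1$ of the supremum has $\ell\le5$. By coercivity it lies in a fixed bounded set. Using it at a second point $y$ gives $H(y,p)\ge H(x,p)-C(|x-y|p+1)$ locally, so $S$ would be locally Lipschitz. But splitting the series at $j2^jh=1$ shows that $(S(h)-S(0))/h\to\infty$ as $h\downarrow0$.

Conversely, [17] allows data that are not differentiable in $x$ and Hamiltonians that take the value $+\infty$, which we do not treat.

**Remark 2.3.** For $n=1$ our counterexamples depend on $t$. We do not claim that (G) is necessary for autonomous equations on the line, or that the growth in (H₂′) is optimal.

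Theorem 2.2 is proved in Section 4. Theorem 2.1 rests on the following condition.

**(S)** There is a continuous, strictly increasing, unbounded function $\Phi:[0,\infty[\to[1,\infty[$ with $\int^\infty dr/\Phi(r)=\infty$, and for every $R$ there is $a_R\ge1$, such that
$$
H(t,y,p)-H(t,x,p)\le a_R\,|x-y|\,\Phi(|p|)\,\big(1+\mathcal L(t,x,p)\big)
$$
whenever $x,y\in B_R$ and $|x-y|\Phi(|p|)\le1$.

Corollary 3.1 and Proposition 3.2 show that (S) holds under the hypotheses of Theorem 2.1. The next result gives comparison and regularity at once.

**Theorem 2.3.** *Assume (H₁), (H₃) and (S). Let $u,v$ be a sub- and a supersolution as in Theorem 2.1*(i)*, with $u(0,\cdot)\le g\le v(0,\cdot)$ for a locally Lipschitz $g$. For every $R_0$ there are $L,r_0>0$ such that*

$$
u(t,x)\le v(t,y)+L|x-y|\qquad\text{for } t<T,\ x\in B_{R_0},\ |x-y|<r_0 .
$$

*Proof.* Adding a constant to $u,v,g$, we may assume $v\ge0$.

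*Step 1: localization.* By (H₃), the function $\chi=-\frac{\delta_0}4\log(1+|x|^2)-C_0t$ is a classical subsolution. Let $k$ be the maximum of $u-\chi$ on $[0,T]\times B_{R_0}$. Choose $\theta$ smooth and bounded above, with $0<\theta'\le1$ and $\theta(r)=r$ for $r\le k$, and set $\tilde u=\chi+\theta(u-\chi)$.

If $\varphi$ touches $\tilde u$ from above, then $\varphi_0=\chi+\theta^{-1}(\varphi-\chi)$ touches $u$ from above. The space-time gradient of $\varphi$ is a convex combination of those of $\varphi_0$ and $\chi$, so $\tilde u$ is a subsolution. Moreover $\tilde u\le u$, with equality on $[0,T]\times B_{R_0}$. Replacing $u$ by $\tilde u$, we may assume that $u\le M$, and that $u<0$ for $|x|>R-1$, for some $M>0$ and $R>1$.

*Step 2: a family of moduli.* Put $a=a_R$ and $\delta=1/(2a)$, and let $L_0$ be a Lipschitz constant of $g$ on $B_R$. Choose $r_0\in\,]0,1]$ with $r_0\Phi(L_0)\le\delta$. Let $P$ be the inverse of $q\mapsto\int_{L_0}^q dr/\Phi(r)$. Then $P$ is defined on $[0,\infty[$, is unbounded, and satisfies $P'=\Phi(P)$. Set

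$$
\psi(\sigma,r)=\int_0^{P(\sigma)}\min\{r,\delta/\Phi(q)\}\,dq\qquad(\sigma\ge0,\ 0\le r\le r_0).
$$

For $r>0$ this function is $C^1$, with $\psi_r=\min\{P(\sigma),\Phi^{-1}(\delta/r)\}$ and

$$
\psi_\sigma=r\,\Phi(\psi_r)\le\delta,\qquad L_0r\le\psi\le P(\sigma)r. \tag{2.1}
$$

Since $\int^\infty dq/\Phi=\infty$, there is $\sigma_0$ with $\psi(\sigma_0,r_0)\ge M$. For $w\ge0$ define

$$
F(t,w,r)=w-\psi\big(\sigma_0+aw+a(1+C_0)t,\ r\big).
$$

Note that $F_w=1-a\psi_\sigma\in[\frac12,1]$. We claim that

$$
F(t,u(t,x),|x-y|)\le v(t,y)\quad\text{whenever } t<T,\ u(t,x)\ge0,\ |x-y|<r_0. \tag{2.2}
$$

This proves the theorem with $L=P(\sigma_0+aM+a(1+C_0)T)$.

*Step 3: doubling.* Suppose that (2.2) fails. Put $r=(\kappa^2+|x-y|^2)^{1/2}$. For a small fixed $\kappa>0$, the upper semicontinuous function

$$
F(t,u(t,x),r)-v(t',y)-\frac\kappa{T-t}-\frac{(t-t')^2}{2\varepsilon}
$$

attains on $\{t<T,\ u(t,x)\ge0,\ r\le r_0\}$ a maximum that is at least some $c>0$ independent of $\varepsilon$. At a maximum point we have

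$$
u(t,x)>0,\quad r<r_0,\quad x,y\in B_R,\quad T-t\ge\kappa/M,\quad |t-t'|^2\le2M\varepsilon .
$$

By (2.1), also $c\le u(t,x)-v(t',y)-L_0|x-y|$. Semicontinuity and the choice of $L_0$ show that $t,t'$ cannot tend to $0$ as $\varepsilon\to0$. Hence $t,t'\in\,]0,T[$ for small $\varepsilon$.

At the maximum point, set

$$
z=\psi_\sigma,\qquad \mu=1-az,\qquad p=\psi_r\,\frac{x-y}{r},\qquad q=\frac{t-t'}{\varepsilon}.
$$

The supersolution inequality is $q+H(t',y,p)\ge0$. Since $F_w>0$, the implicit function theorem gives a $C^1$ function touching $u$ from above at $(t,x)$. Its spatial gradient is $p/\mu$, and its time derivative is $\mu^{-1}\big(q+a(1+C_0)z+\kappa(T-t)^{-2}\big)$. Combining the two viscosity inequalities, we get

$$
a(1+C_0)z+\kappa T^{-2}\le H(t',y,p)-\mu H(t,x,p/\mu). \tag{2.3}
$$

Since $|p|\le\psi_r\le L$, replacing $t'$ by $t$ costs $o(1)$ as $\varepsilon\to0$. By (2.1), $|x-y|\Phi(|p|)\le z\le1$. So (S), (1.3) and (H₃) bound the right-hand side of (2.3) by

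$$
az(1+\mathcal L)+az(C_0-\mathcal L)+o(1)=a(1+C_0)z+o(1),
$$

where $\mathcal L=\mathcal L(t,x,p)$. This is a contradiction. $\square$

*Proof of Theorem 2.1.* (i) Given $\varepsilon>0$, a partition of unity provides a smooth $g$ with $u(0,\cdot)\le g\le v(0,\cdot)+\varepsilon$. Apply Theorem 2.3 to $u$ and $v+\varepsilon$, with $x=y$.

(ii) Uniqueness follows from (i). For existence, extend $H$ to $[0,T+1]$ by $H(T,\cdot,\cdot)$. Choose a smooth nondecreasing $G\ge0$ with $G(r)\ge G_0(r)$ and $G(r)\ge\max_{B_r}g$. By (H₃) and (H₄),

$$
\underline u=\inf g-C_0t,\qquad \overline u=(1+t)\,G\big(e^{2C_1t}(1+|x|^2)^{1/2}\big)
$$

are a classical subsolution and a classical supersolution.

Given $x_0$ and $\varepsilon>0$, let $w^\pm=g(x_0)\pm(\varepsilon+k|x-x_0|^2+k't)$ on $|x-x_0|\le1$. For large $k$ we have $w^-\le g\le w^+$ at $t=0$, and $w^-<\underline u$, $w^+>\overline u$ on $|x-x_0|=1$. For large $k'$, the functions $w^-$ and $w^+$ are a sub- and a supersolution. Then $\max\{w^-,\underline u\}$ and $\min\{w^+,\overline u\}$, extended by $\underline u$ and $\overline u$, are barriers at $(0,x_0)$. Perron's method [6, Section 4] and (i) give a continuous solution on $[0,T+1[\times\mathbb R^n$ with datum $g$.

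(iii) Theorem 2.3 with $u=v$, on the extended interval, gives local Lipschitz continuity in $x$, uniformly for $t\le T$. Spatial gradients of test functions are then locally bounded. The equation bounds their time derivatives, which gives local Lipschitz continuity in $t$. $\square$

## 3. Convexity and the state-dependence of the Hamiltonian

We fix $t$ and omit it. Constants $C$ depend on $R$, but not on $t$, $p$, or $x\in B_R$.

For $|p|>1$, let $N$ be the least integer with $|p|\le2^N$, and put $p_j=2^{-j}p$. Define

$$
\Delta_j(y)=H(y,p_j)-2H(y,p_{j+1})+H(y,0),
$$

$$
E_j(y)=\Delta_j(y)-\Delta_{j+1}(y)=H(y,p_j)-3H(y,p_{j+1})+2H(y,p_{j+2}).
$$

Both are nonnegative by convexity; for $E_j$, note that $p_{j+1}=\frac13p_j+\frac23p_{j+2}$. With $\mathcal L=\mathcal L(x,p)$, inequality (1.4) and telescoping give

$$
\Delta_j(x)\le\Delta_0(x)\le\mathcal L,\qquad\sum_{j=0}^{N-1}E_j(x)\le\mathcal L. \tag{3.1}
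$$

**Proposition 3.1.** *Assume (H₁) and (H₂), and set $\Phi(r)=(1+r)\big(m(r)\log(3+r)\big)^{1/s}$. Then, for $x\in B_R$,*

$$
|H_x(x,p)|\le C\Big[\Phi(|p|)\,\mathcal L^{1-1/s}+(1+|p|)(1+\mathcal L)\Big].
$$

*Proof.* We first recall Glaeser's inequality. Let $f\ge0$ on the unit ball about $x$, and let $Df$ have Hölder constant $K$ with exponent $s-1$ there. Taylor's formula gives $|Df(x)|\le f(x)/r+Kr^{s-1}$ for $0<r\le1$. Optimizing in $r$, we get

$$
|Df(x)|\le2f(x)+2K^{1/s}f(x)^{1-1/s}. \tag{3.2}
$$

Applied to $H(\cdot,q)$ minus its minimum on that ball, (3.2) shows that $|H_x(x,q)|\le C$ for $|q|\le1$.

Now let $|p|>1$. Induction on the number of terms gives the identity

$$
H(\cdot,p)=(2^{N+1}-1)H(\cdot,p_N)-(2^{N+1}-2)H(\cdot,p_{N+1})+\sum_{j=0}^{N-1}(2^{j+1}-1)E_j .
$$

For $j<N$ we have $|p_j|>1$, so $DE_j$ has Hölder constant at most $C(2^{-j}|p|)^sm(|p|)$. Differentiate the identity, apply (3.2) to each $E_j$, and use $2^N<2|p|$:

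$$
|H_x(x,p)|\le C|p|\Big[1+\sum_{j<N}E_j(x)+m(|p|)^{1/s}\sum_{j<N}E_j(x)^{1-1/s}\Big].
$$

By Hölder's inequality and (3.1), the last sum is at most $N^{1/s}\mathcal L^{1-1/s}$. Finally, $N\le C\log(3+|p|)$. $\square$

**Corollary 3.1.** *Hypotheses (H₁), (H₂) and (G) imply (S).*

*Proof.* For the function $\Phi$ above, (G) says that $\int^\infty dr/\Phi=\infty$. If $z=|x-y|\Phi(|p|)\le1$, Taylor's formula and Proposition 3.1 give

$$
H(y,p)-H(x,p)\le Cz(1+\mathcal L)+Cz^s\le Cz(1+\mathcal L).\qquad\square
$$

**Proposition 3.2.** *Hypotheses (H₁) and (H₂′) imply (S) with $\Phi(r)=(1+r)\log(3+r)$.*

*Proof.* The functions $H(\cdot,q)$ with $|q|\le1$ are uniformly bounded and semiconcave on $B_{R+2}$, hence uniformly Lipschitz on $B_{R+1}$. This settles the case $|p|\le1$.

Let $|p|>1$ and fix a unit vector $\mathbf n$. Put $r_j=\min\{1,2^j/|p|\}$ and

$$
w_j(r)=2^j\,\frac{H(x+r\mathbf n,p_j)-H(x,p_j)}{r}\qquad(0<r\le1).
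$$

Let $j<N$. Since $\Delta_j(x+r_j\mathbf n)\ge0$ and $\Delta_j(x)\le\mathcal L$,

$$
w_j(r_j)\ge w_{j+1}(r_j)-C2^j-|p|\mathcal L .
$$

By semiconcavity,

$$
w_{j+1}(r_j)\ge w_{j+1}(r_{j+1})-C2^{j+1}(1+|p_{j+1}|^2)r_{j+1}\ge w_{j+1}(r_{j+1})-C|p|.
$$

As $w_N(1)\ge-C2^N$, summation gives $w_0(r_0)\ge-CN|p|(1+\mathcal L)$.

Now take $y=x-r\mathbf n$ with $0<r\le r_0=1/|p|$. Semiconcavity along the line through $y$ and $x$ gives

$$
H(y,p)-H(x,p)\le r\big(-w_0(r_0)+C|p|^2r_0\big)\le CrN|p|(1+\mathcal L).
$$

Since $\mathbf n$ is arbitrary, (S) follows. $\square$

## 4. Sharpness of the growth condition

Throughout this section (G) fails. We work with $n=1$; in higher dimensions the other variables are ignored.

We shall build Hamiltonians that differ by a bounded amount, for $p\ge0$, from a linear one $B(t,x)p$. The field $B$ can contract an interval as much as we like in a short time. Nesting such contractions produces a field with two flows, and each flow carries a solution of (1.1).

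For $0<\epsilon\le1$ and integers $N\ge0$, put

$$
\rho_N=2^{N/4}\epsilon^{-1/2},\qquad\gamma_N=\min\big\{\rho_N,\ ((N+1)m(\rho_N))^{1/s}\big\},\qquad\tau(\epsilon)=\sum_{N\ge0}\frac1{\gamma_N}.
$$

By the integral test, the failure of (G) gives $\tau(1)<\infty$. It also forces $m(r)\to\infty$. By dominated convergence,

$$
\tau(\epsilon)\to0\qquad\text{as }\epsilon\to0. \tag{4.1}
$$

Fix three smooth functions:

- $\beta$, supported in $]-2,2[$, with $|\beta|\le2$ and $\beta(y)=-y$ for $|y|\le1$;
- $\eta$, convex, with $\eta(r)=0$ for $r\le1$ and $\eta(r)=r-2$ for $r\ge3$;
- $\zeta_0$, supported in $]0,1[$, with $0\le\zeta_0\le1$ and $\int\zeta_0=\log2$.

A *step* is specified by a center $c$, a radius $\epsilon$, an index $N$, a sign $\pm$, a number $\Lambda\ge1$ and a starting time $t_1$. It occupies the time interval $[t_1,t_1+\Lambda/\gamma]$, where $\gamma=\gamma_N$.

Let $\operatorname{Av}$ denote the average over the integers $j\in[N/2,N]$, of which there are at least $(N+1)/2$. For these $j$ set

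$$
r_j=2^{-j}\epsilon,\qquad\lambda_j=\frac1{\gamma r_j}\ge\frac{\rho_N^2}{\gamma}\ge\rho_N\ge1 .
$$

During the step, define

$$
\zeta(t)=\frac\gamma\Lambda\,\zeta_0\Big(\frac\gamma\Lambda(t-t_1)\Big),\qquad b(t,x)=\pm\,\zeta(t)\operatorname{Av}\,r_j\,\beta\Big(\frac{x-c}{r_j}\Big),
$$

$$
\omega(t)=2\zeta(t)\operatorname{Av}r_j,\qquad e(t)=\frac{8\zeta(t)}\gamma\le\frac8\Lambda .
$$

With the sign $+$, the flow of $b$ over the step is the identity for $|x-c|\ge2\epsilon$. On $|x-c|\le2^{-N}\epsilon$ it is the homothety of ratio $1/2$ about $c$. With the sign $-$ one gets the inverse map.

A *schedule* is a family of steps on non-overlapping subintervals of $[0,T]$ such that, for each $K$, only finitely many steps have $\rho_N\le K$. Outside the steps we set $b=\omega=e=0$. Let $\Omega(t)=\int_0^t\omega$. During a step, put

$$
F_j(t,x)=\zeta(t)\,r_j\Big[2\pm\beta\Big(\frac{x-\Omega(t)-c}{r_j}\Big)\Big]\ge0,
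$$

$$
H(t,x,p)=\operatorname{Av}\,F_j(t,x)\,\lambda_j\,\eta(p/\lambda_j),\qquad B=\operatorname{Av}F_j .
$$

Outside the steps we set $H=B=0$. Thus $B(t,x)=b(t,x-\Omega(t))+\omega(t)$, and the trajectories of $B$ are those of $b$ translated by $\Omega$.

**Lemma 4.1.** *For every schedule, $H$ is $C^\infty$ and satisfies (H₁)-(H₄). The bound in (H₂) holds even for the gradient with respect to $(t,x)\in\mathbb R^2$. Moreover $H=0$ for $p\le1$, $\ 0\le H_p\le B\le e\le8$, and*

$$
Bp-e\le H\le Bp\qquad\text{for }p\ge0. \tag{4.2}
$$

*Proof.* The contribution of a step is smooth, is convex in $p$, and vanishes for $p\le\rho_N$. So $H$ is, locally in $p$, a finite sum of smooth functions. We have $\lambda_jF_j\le e/2$, $\ 0\le\eta'\le1$, and $p-2\lambda\le\lambda\eta(p/\lambda)\le p$ for $p\ge0$. These give the stated inequalities, and hence (H₃) and (H₄).

During a step we have $\gamma\le1/r_j$, $\ |\zeta^{(i)}|\le C\gamma^{1+i}$ for $i\le2$, $\ |\Omega'|\le2$, and $|\Omega''|\le C\gamma$. So the $(t,x)$-derivatives of $F_j$ of order $i=1,2$ are bounded by $C\gamma r_j^{1-i}$. By interpolation, $DF_j$ has Hölder constant at most $C\gamma r_j^{1-s}=C\gamma^s\lambda_j^{s-1}$.

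The gradient of the contribution of the step therefore has Hölder constant at most

$$
\frac{C\gamma^s}{N+1}\,|p|\sum_{\lambda_j<p}\lambda_j^{s-1}\le C\,m(|p|)\,|p|^s .
$$

Here we used that $\gamma^s\le(N+1)m(\rho_N)$ and that the sum is empty unless $p>\rho_N$. Different steps have disjoint supports in time, so summing over the steps costs at most a factor $2$. $\square$

Let $\mathcal M$ be the set of bounded, uniformly continuous, nondecreasing functions on $\mathbb R$. Consider a time interval $[t_1,t_2]$ that overlaps only finitely many steps. There $B$ is Lipschitz in $x$, and $H$ satisfies (1.2). The classical theory [7] gives a unique bounded, uniformly continuous solution for each datum in $\mathcal M$. Comparison holds, and the solution operator is nonexpansive in the sup norm.

**Lemma 4.2.** *On such an interval, let $\phi_t$ be the flow of $B$ starting at $t_1$, and let $u$ be the solution with $u(t_1,\cdot)=f\in\mathcal M$. Then $u(t,\cdot)\in\mathcal M$ and*

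$$
0\le u(t,\phi_t(x))-f(x)\le\int_{t_1}^te .
$$

*Proof.* The function $w=f\circ\phi_t^{-1}$ is a viscosity solution of $w_t+Bw_x=0$, and its test functions have nonnegative spatial derivative. By (4.2), $w$ is a subsolution and $w+\int_{t_1}^te$ is a supersolution. Comparison gives the inequalities.

Since $H\ge0$, the solution $u$ is nonincreasing in $t$. Hence the constant solution $u(t_0,x_0)$ lies below $u$ on the initial and lateral boundary of $[t_1,t_0]\times[x_0,\infty[$. By comparison, $u(t_0,x)\ge u(t_0,x_0)$ for $x\ge x_0$. $\square$

*Proof of Theorem 2.2*(ii). Choose $\epsilon$ with $t^*=\tau(\epsilon)<T$. Run the steps $N=0,1,2,\dots$ consecutively from time $0$, with $c=0$, $\Lambda=1$ and the sign $+$. The trajectories of $B$ issuing from $\pm\epsilon$ both converge to $\Omega(t^*)$ as $t\uparrow t^*$. Take a smooth Lipschitz $g\in\mathcal M$ with $g(\epsilon)-g(-\epsilon)>8T$.

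On each interval $[0,t]$ with $t<t^*$, hypothesis (H₂) holds with $m=1$. By Theorem 2.1, a continuous solution bounded below coincides there with the solution of Lemma 4.2. It is therefore at least $g(\epsilon)$ along one trajectory and at most $g(-\epsilon)+8T$ along the other. This contradicts continuity at $(t^*,\Omega(t^*))$. $\square$

By a *flow* of a continuous field we now mean a family $(X_t)_{0\le t\le T}$ of increasing homeomorphisms of $\mathbb R$, with $X_0=\mathrm{id}$, such that every curve $t\mapsto X_t(x)$ is a trajectory of the field. We also require $X_t-\mathrm{id}$ and $X_t^{-1}-\mathrm{id}$ to be bounded and uniformly continuous in $(t,x)$.

**Proposition 4.1.** *There is a schedule with the following properties.*

(a) *Up to a closed null set $\mathcal K$, the interval $[0,T]$ is a disjoint union of open intervals $\Gamma_1,\Gamma_2,\dots$, each overlapping finitely many steps. The functions $b,B,e,H$ are continuous and vanish for $t\in\mathcal K$.*

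(b) *The field $b$ has two flows $X$ and $\tilde X$, with $X_T=\mathrm{id}$ and $\tilde X_T^{-1}(0)>0$.*

*Proof.* Let $A,I$ be compact intervals. Say that two increasing homeomorphisms $h,h'$ *differ only in the box $A\times I$* if $h(A)=h'(A)=I$ and $h=h'$ outside $A$. In that case $|h-h'|\le|I|$ and $|h^{-1}-h'^{-1}|\le|A|$.

*Step 1: a tree of boxes.* By (4.1), we can choose $d\le\min\{1,T\}$ with $\tau(d)\le T/4$. Put $d_k=4^{-k}d$. Let $W$ be an increasing homeomorphism equal to the identity outside $[-d/2,d/2]$, with $W^{-1}(0)>0$.

We build a tree in which a node $\nu$ of level $k$ carries a pair $(W_\nu^-,W_\nu^+)$ differing only in a box $A_\nu\times I_\nu$ with sides at most $d_k$. The root, of level $0$, carries $(\mathrm{id},W)$ and the box $[-d/2,d/2]^2$. By Lemma 5.1, the two maps of a node are joined by a finite chain whose consecutive members differ only in sub-boxes with sides at most $d_{k+1}$. These consecutive pairs, in order, are the children of the node.

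Let $Q_\nu$ and $2Q_\nu$ be the intervals concentric with $I_\nu$ of radii $d_k$ and $2d_k$. If $\nu'$ is a child of $\nu$, then $2Q_{\nu'}\subset Q_\nu$.

*Step 2: the schedule.* To each node $\nu$ of level $k$ we assign a closed time interval $J_\nu$ and an increasing homeomorphism $Z_\nu$ that is affine on $2Q_\nu$. The radius $\epsilon_\nu$ of $Z_\nu(Q_\nu)$ will satisfy

$$
\epsilon_\nu\le\min\{1,|J_\nu|\},\qquad2^k\tau(\epsilon_\nu)\le|J_\nu|/4. \tag{4.3}
$$

For the root, take $[0,T]$ and the identity.

Given $\nu$, divide the middle half of $J_\nu$ into equal intervals and assign them, in order, to its children. In the first quarter of $J_\nu$, run the steps $N=0,\dots,N_\nu-1$ with the sign $+$, with $\Lambda=2^k$, and with the center and radius of $Z_\nu(Q_\nu)$. They fit by (4.3). In the last quarter, run the same steps in reverse order with the sign $-$.

The map $\phi_\nu$ produced by the first quarter is the identity outside $Z_\nu(2Q_\nu)$. On $Z_\nu(Q_\nu)$ it is a homothety of ratio $2^{-N_\nu}$. For each child $\nu'$ put $Z_{\nu'}=\phi_\nu\circ Z_\nu$. This map is affine on $2Q_{\nu'}$, and $\epsilon_{\nu'}=2^{-N_\nu-2}\epsilon_\nu$. By (4.1), we can choose $N_\nu$ so large that (4.3) holds for all the children.

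The intervals of level $k$ have total length $2^{-k}T$. Level $k$ has finitely many steps, and during them $\rho_N\ge(2^{-k}T)^{-1/2}$ and $|b|,B\le e\le2^{3-k}$. So we have a schedule, and (a) holds when the $\Gamma_i$ are the interiors of the first and last quarters of the $J_\nu$.

*Step 3: the flows.* On the first and last quarters of $J_\nu$, define $X_t$ by following the classical flow of $b$. It goes from $Z_\nu$ to $\phi_\nu\circ Z_\nu$ in the first quarter, and back to $Z_\nu$ in the last. Put $W_t=W_\nu^-$ on the first quarter and $W_t=W_\nu^+$ on the last. These definitions agree at common endpoints and cover a dense set of times.

The boxes are nested. Hence, for such times $t\in J_\nu$,

$$
\begin{aligned}
&X_t\text{ and }Z_\nu\text{ differ only in }2Q_\nu\times Z_\nu(2Q_\nu),\\
&W_t\text{ and }W_\nu^-\text{ differ only in }A_\nu\times I_\nu .
\end{aligned}\tag{4.4}
$$

The sides of these boxes tend to $0$ with the level. Also, $[0,T]$ is the union of the intervals of level $k$ and finitely many quarters of lower level. So $X_t$, $W_t$ and their inverses are uniformly continuous in $t$ for the sup norm. They extend to continuous families of homeomorphisms on $[0,T]$, equal to the identity outside $[-2d,2d]$, and (4.4) persists.

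Set $\tilde X_t=X_t\circ W_t$. Then $X_0=\tilde X_0=X_T=\mathrm{id}$ and $\tilde X_T=W$. On each first or last quarter, $\tilde X_t(x)$ is a trajectory of $b$, because $W_t$ is constant there. On $J_\nu$, by (4.4) and the inclusion $I_\nu\subset2Q_\nu$, it either is constant or stays in $Z_\nu(2Q_\nu)$. Its oscillation on $J_\nu$ is therefore at most $4\epsilon_\nu\le4|J_\nu|$. Summing over the nodes of level $k$, we get

$$
\Big|\tilde X_t(x)-x-\int_0^tb(t',\tilde X_{t'}(x))\,dt'\Big|\le(4+\|b\|_\infty)\,2^{-k}T .
$$

Letting $k\to\infty$ shows that $\tilde X$ is a flow. The same argument applies to $X$. $\square$

*Proof of Theorem 2.2*(i). Take the schedule of Proposition 4.1, and let $Y$ be either of the flows $X+\Omega$ and $\tilde X+\Omega$ of $B$. We describe a function $u$ by $U(t,\cdot)=u(t,Y_t(\cdot))$.

For $t_0\le t$, define $S^k_{t_0,t}:\mathcal M\to\mathcal M$ as follows. During $\Gamma_1,\dots,\Gamma_k$, let $U$ evolve according to the Hamilton-Jacobi equation. At all other times, keep $U$ constant.

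On each $\overline\Gamma_i$, the flow $Y$ follows the classical flow of $B$, so Lemma 4.2 applies. The operators $S^k_{t_0,t}$ are nonexpansive, compose in the usual way, and satisfy

$$
0\le S^k_{t_0,t}f-f\le\int_{t_0}^te. \tag{4.5}
$$

They also satisfy $\|S^k_{t_0,t}f-S^{k-1}_{t_0,t}f\|_\infty\le\int_{\Gamma_k}e$. Hence they converge uniformly to nonexpansive operators $S_{t_0,t}$ that compose in the same way and satisfy (4.5). For $t_0,t\in\overline\Gamma_i$, the operator $S_{t_0,t}$ is the exact evolution. Therefore, for $g\in\mathcal M$,

$$
u(t,x)=(S_{0,t}\,g)\big(Y_t^{-1}(x)\big)
$$

is bounded and uniformly continuous, has datum $g$, and is a solution in each $\Gamma_i\times\mathbb R$.

Now let $t_0\in\mathcal K\cap\,]0,T[$, and let a $C^1$ function $\varphi$ touch $u$ from either side at $(t_0,Y_{t_0}(y))$. The curve $t\mapsto Y_t(y)$ has derivative $B=0$ at $t_0$. By (4.5) and $e(t_0)=0$, the function $t\mapsto u(t,Y_t(y))$ also has derivative $0$ at $t_0$. Hence $\varphi_t=0$ at the contact point. Since $H(t_0,\cdot,\cdot)=0$, the viscosity inequality holds. So $u$ solves (1.1).

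Finally, take a smooth Lipschitz $g\in\mathcal M$ with $g(W^{-1}(0))>g(0)+8T$. By (4.5), the solutions $u$ and $\tilde u$ attached to the two flows satisfy

$$
u(T,\Omega(T))\le g(0)+8T<g(W^{-1}(0))\le\tilde u(T,\Omega(T)).
$$

The autonomous example is given in the Appendix. $\square$

## 5. Appendix

**Fragmentation.** We used the following form of the standard fragmentation property of homeomorphisms.

**Lemma 5.1.** *Let $h,h'$ differ only in $A\times I$, and let $\delta>0$. There is a finite chain from $h$ to $h'$ whose consecutive members differ only in boxes contained in $A\times I$ with sides at most $\delta$.*

*Proof.* Being joined by such a chain is an equivalence relation on the set of increasing homeomorphisms $A\to I$. This set is convex, hence connected, so it suffices to show that the classes are open in the sup norm.

Given $h$, choose a partition $x_0<\dots<x_L$ of $A$ whose cells, and their images under $h$, have length at most $\delta/3$. If $h'$ is close to $h$, then $h(x_{l-1})<h'(x_l)<h(x_{l+1})$ for $0<l<L$. For $0\le l<L$, let $h_l$ equal $h'$ on $[x_0,x_l]$, equal $h$ on $[x_{l+1},x_L]$, and be affine in between. Consecutive members of $h,h_0,\dots,h_{L-1},h'$ differ on at most two adjacent cells. The image of these cells lies in at most three cells of the image partition. $\square$

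**Removing the time-dependence.** It suffices to treat $n=2$. Extend the Hamiltonian of Proposition 4.1 by zero for $t\notin[0,T]$, and set

$$
\mathcal H(x,y,p,q)=q+H(y,x,p).
$$

By Lemma 4.1, $\mathcal H$ is smooth, has bounded derivatives in $(p,q)$, and satisfies (H₁)-(H₄). Extend $Y_t$ constantly outside $[0,T]$, and let $S$ act as the identity there. Define

$$
v(t,x,y)=\big[S_{y-t,\,y}(g\circ Y_{y-t})\big]\big(Y_y^{-1}(x)\big).
$$

By (4.5) and nonexpansiveness, $v$ is bounded and uniformly continuous, and $v(0,x,y)=g(x)$. On each plane $y-t=\mathrm{const}$, it solves the one-dimensional equation with $y$ as time, by the argument of Section 4. Restricting test functions to these planes shows that $v_t+\mathcal H(x,y,v_x,v_y)=0$. Since $v(T,x,T)$ equals $u(T,x)$ for one flow and $\tilde u(T,x)$ for the other, the two flows give distinct solutions.
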